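# Continuous-discrete bilevel network problems: a treewidth dichotomy for spanning trees and the complexity for unit costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous-discrete bilevel network problem, a leader pays for changing the edge weights under which a follower solves a network problem. Gassner classified the optimistic version for sum and bottleneck objectives, on unrestricted graphs and with arbitrary cost coefficients. She asked what happens for unit coefficients. We strengthen her classification in two ways.

First, we solve the three NP-hard spanning tree variants in time $f(k)|I|^{O(k)}$ for instances $I$ of treewidth $k$. Even with unit coefficients, they are strongly NP-hard on planar graphs of maximum degree three, and the exponent cannot be reduced to $o(k)$ under the Exponential Time Hypothesis. Unless P = NP, they are therefore polynomial on a class closed under topological minors exactly when the class has bounded treewidth. An analogous dichotomy holds for minor-closed classes of matroids represented over a fixed finite field.

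Second, we classify all eight variants with unit coefficients for spanning trees, directed and undirected paths and cuts, and assignments. With sum-type cost and a sum-type follower, the assignment problem and the directed path problem with conservative weights become polynomial. All other hard cases remain strongly NP-hard.

## 1 Introduction

A bilevel optimization problem has two decision makers. The leader moves first, and the follower responds with an optimal solution of a problem that depends on this move. We study the model of Gassner [11], in which the follower solves a network problem and the leader modifies the follower's weights. The leader minimizes the cost of the modification plus her own evaluation of the response. The cost and the two evaluations may each be a sum or a maximum, which gives eight variants.

For spanning trees, Gassner showed that five variants are polynomial and three are strongly NP-hard. Using [12], she also classified the path, cut and assignment problems. Her hardness results concern unrestricted graphs and arbitrary cost coefficients, and she posed the unit-cost case as an open problem.

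Most related work deals with partial inverse problems, where the leader only requires or forbids certain edges. Bérczi, Mendoza-Cadena and Soto [2] proved strong NP-hardness for spanning trees with forbidden edges under the unweighted $L_1$-norm. This settles two of the three hard tree variants for unit costs on unrestricted graphs. Gassner [13] proved hardness under the same norm for directed cuts with required arcs, whereas Yang and Zhang [23] solved the partial inverse assignment problem in polynomial time. Lai and Orlin [18] and Ley and Merkert [19] obtained hardness results when the modifications are restricted by bounds. Grüne et al. [15] treat followers with NP-hard problems.

Other bilevel spanning tree models have been studied as well. Buchheim, Henke and Hommelsheim [4] connected the model in which both players choose edges to Steiner forests. Cardinal et al. [5] showed that the Stackelberg pricing model is NP-hard on planar graphs and polynomial for bounded treewidth. We are not aware of such structural results for the model of [11].

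Our main result concerns the three hard spanning tree variants. They are polynomial for every fixed treewidth and arbitrary nonnegative cost coefficients (Theorem 4.2). With unit costs they remain hard on planar graphs of maximum degree three, and the exponent of our algorithm is optimal up to a constant factor under the Exponential Time Hypothesis, ETH (Theorem 4.5). This yields the classification of [11] for every graph class closed under topological minors (Theorem 4.6).

We also answer the unit-cost question for all the bilevel problems tabulated in [11]; see Table 1. Unit costs change the picture. Under the $L_1$-norm with a sum-type follower, directed paths with conservative weights become easy while undirected paths stay hard. For assignments under this norm, the sum-type follower is easy and the bottleneck follower is hard.

Section 2 defines the model. Section 3 gives general conditions for unit costs. Section 4 treats spanning trees, and Section 5 treats paths, assignments and cuts.

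## 2 Problem Formulation

Let $G=(V,E)$ be a graph or digraph with $m$ edges, where parallel edges are allowed. A graph property $\pi$ defines a nonempty family $\mathcal F\subseteq 2^E$. An instance $I$ consists of $G$ and rational vectors $c\ge0$, $w^\ell\ge0$ and $w^f$. For $\oplus,\otimes^\ell,\otimes^f\in\{\sum,\max\}$, the problem CDBP $(\pi,\oplus,\otimes^\ell,\otimes^f)$ is

$$
\min_{\delta\in\mathbb R^E,\;F}\ \bigoplus_{e\in E}c_e|\delta_e|+\bigotimes_{e\in F}^{\ell}w^\ell_e
\qquad\text{s.t.}\qquad
F\in\operatorname*{argmin}_{Q\in\mathcal F}\ \bigotimes_{e\in Q}^{f}(w^f_e+\delta_e).
$$

Thus ties are broken in favour of the leader. We speak of *unit costs* if $c\equiv1$. The modification cost is then $\|\delta\|_1$ or $\|\delta\|_\infty$. We abbreviate $w^f$ to $w$ and write $\chi_F$ for the incidence vector of $F$.

We consider spanning trees ($\pi_{ST}$), simple $s$–$t$ paths ($\pi_P$), perfect matchings of bipartite graphs ($\pi_A$), and $s$–$t$ cuts ($\pi_C$). A cut is the set $\partial(S)$ of edges leaving a vertex set $S$ with $s\in S$ and $t\notin S$.

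The initial follower's weights are nonnegative for cuts and undirected paths. For directed paths they are *conservative*, which means that no directed cycle is negative. As in [11], the modified weights have no sign restriction. For trees and assignments, adding a constant to all follower's weights changes nothing, so negative weights in our constructions are harmless.

The *partial anti-inverse problem* PAIP $(\pi,\oplus,\otimes^f)$ has a set of *forbidden* edges and a bound $B$. It asks whether a modification of cost at most $B$ makes some solution without forbidden edges optimal. We use the following reduction from [11, Theorem 3.1].

**Lemma 2.1.** *PAIP $(\pi,\oplus,\otimes^f)$ reduces to CDBP $(\pi,\oplus,\otimes^\ell,\otimes^f)$ for both choices of $\otimes^\ell$, with the same graph and the same cost coefficients.*

*Proof.* Give the forbidden edges leader's weight $B+1$ and all other edges leader's weight $0$. Ask for an objective value of at most $B$. □

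## 3 General bilevel network problems with unit costs

In this section the follower has a sum objective. A *direction* of $F\in\mathcal F$ is a nonnegative combination of vectors $\chi_F-\chi_Q$ with $Q\in\mathcal F$. Directions give lower bounds on the modification cost by weak duality.

**Lemma 3.1.** *If $F$ is optimal for $w+\delta$ and $y$ is a direction of $F$, then*
$$w\cdot y\le\|y\|_\infty\|\delta\|_1\qquad\text{and}\qquad w\cdot y\le\|y\|_1\|\delta\|_\infty .$$

*Proof.* Optimality gives $(w+\delta)\cdot y\le0$, so $w\cdot y\le-\delta\cdot y$. □

Let $\operatorname{inv}_w(F)$ be the least $\|\delta\|_1$ that makes $F$ optimal, and let $\operatorname{reg}_w(F)=w(F)-\min_{Q\in\mathcal F}w(Q)$. Lemma 3.1 gives $\operatorname{inv}_w(F)\ge\operatorname{reg}_w(F)$. When equality holds, the bilevel problem becomes a single-level problem. The next theorem identifies the families for which this always happens. Its sufficiency part is the reduced-cost solution of inverse 0-1 linear programs from [1, 25].

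**Theorem 3.2.** *Let $\mathcal P=\operatorname{conv}\{\chi_F\mid F\in\mathcal F\}$. Then $\operatorname{inv}_w(F)=\operatorname{reg}_w(F)$ for all $w\in\mathbb R^E$ and all $F\in\mathcal F$ if and only if $\mathcal P=\operatorname{aff}(\mathcal P)\cap[0,1]^E$.*

*Proof.* Suppose $\mathcal P=\{x\in[0,1]^E\mid Ax=b\}$. Linear programming duality gives a vector $u$ such that $\bar w=w-A^{\mathsf T}u$ satisfies
$$\min_{Q\in\mathcal F}w(Q)=u\cdot b+\sum_{e}\min\{\bar w_e,0\}.$$
Put $\delta_e=-\bar w_e$ if $e\in F$ and $\bar w_e>0$, or if $e\notin F$ and $\bar w_e<0$. Put $\delta_e=0$ otherwise. Then $\chi_F$ minimizes $\bar w+\delta$ over the cube, so $F$ is optimal for $w+\delta$. Moreover,
$$\|\delta\|_1=\bar w(F)-\sum_e\min\{\bar w_e,0\}=\operatorname{reg}_w(F).$$

Conversely, suppose $\mathcal P\ne\operatorname{aff}(\mathcal P)\cap[0,1]^E$. Then some facet $\Phi$ of $\mathcal P$ is not induced by a bound $x_e\ge0$ or $x_e\le1$. Choose $w$ that is minimized exactly on $\Phi$, a vertex $\chi_F\notin\Phi$, and a point $x$ in the relative interior of $\Phi$.

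If $x_e\in\{0,1\}$, the face induced by this bound contains $\Phi$ and differs from it. That face is therefore $\mathcal P$, so $x_e=\chi_F(e)$. Hence the direction $y=\chi_F-x$ has $\|y\|_\infty<1$. Since $w\cdot y=\operatorname{reg}_w(F)>0$, Lemma 3.1 gives $\operatorname{inv}_w(F)>\operatorname{reg}_w(F)$. □

**Corollary 3.3.** *With unit costs, CDBP $(\pi,\sum,\otimes^\ell,\sum)$ is solvable in polynomial time for both choices of $\otimes^\ell$ in the following cases:*

1. *A description $\mathcal P=\{x\in[0,1]^E\mid Ax=b\}$ can be computed in polynomial time. This includes the assignment problem.*
2. *$\mathcal F$ consists of the $s$–$t$ paths of a digraph, and $w^f$ is conservative.*

*Proof.* In case 1, Theorem 3.2 gives $\operatorname{inv}_w=\operatorname{reg}_w$ and constructs the modification.

In case 2, discard the vertices not reachable from $s$, and let $\varphi(v)$ be the distance from $s$ to $v$. Lower each arc $(u,v)$ of a path $F$ by $w_{(u,v)}+\varphi(u)-\varphi(v)\ge0$. This costs $\operatorname{reg}_w(F)$. All reduced weights remain nonnegative and those on $F$ are zero, so $F$ is shortest.

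In both cases the leader's objective is, up to a constant, $w^f(F)+\bigotimes^\ell_{e\in F}w^\ell_e$. For $\otimes^\ell=\sum$, minimize $w^f+w^\ell$ over $\mathcal F$. For $\otimes^\ell=\max$, try each threshold $\theta\in\{w^\ell_e\mid e\in E\}$, minimize $w^f$ over the solutions whose edges have $w^\ell_e\le\theta$, and add $\theta$. These are linear programs over faces of $\mathcal P$, or conservative shortest path problems. □

## 4 Case study: The bilevel spanning tree problem

The *hard variants* are
$$(\pi_{ST},\textstyle\sum,\sum,\sum),\qquad(\pi_{ST},\sum,\max,\sum),\qquad(\pi_{ST},\max,\sum,\sum).$$
The other five variants are polynomial on all graphs [11, Table 1]. We also consider the hard variants with matroid bases in place of spanning trees.

Let $T$ be a basis. We call $(e,g)$ an *exchange pair* if $g\notin T$ and $e\in T$ lies on the fundamental circuit of $g$. For a weight vector $p$, put $E_\lambda=\{e\mid p_e\le\lambda\}$. It is well known that the following are equivalent:

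- $T$ has minimum $p$-weight;
- $p_e\le p_g$ for all exchange pairs $(e,g)$;
- $|T\cap E_\lambda|=\operatorname{rk}(E_\lambda)$ for all $\lambda$.

### 4.1 Bounded width

Let the elements of $E$ be represented by vectors over $GF(q)$. For a graph we use the incidence vectors of the edges over $GF(2)$. Write $\langle X\rangle$ for the span of $X\subseteq E$, and put $B_X=\langle X\rangle\cap\langle E\setminus X\rangle$.

A *decomposition* is a rooted binary tree whose leaves are the elements of $E$. We identify a node with the set $X$ of leaves below it. The *width* is the maximum of $\dim B_X$ over all nodes. The least width equals the branch-width of the matroid, up to an additive one depending on convention.

We first solve an auxiliary problem. Its input is a finite set $\Lambda\subset\mathbb Q$ and costs $\gamma_e(\lambda,i)\in\mathbb Q\cup\{\infty\}$ for $e\in E$, $\lambda\in\Lambda$ and $i\in\{0,1\}$. The task is to choose $p\in\Lambda^E$ and a basis $T$ of minimum $p$-weight so as to minimize $\sum_e\gamma_e(p_e,\chi_T(e))$.

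As in [5], our dynamic program records the weights at which connections across a separator appear. It treats the follower's optimality condition as a second objective.

**Lemma 4.1.** *Given a decomposition of width $k$, the auxiliary problem can be solved in time $q^{O(k^2)}(|\Lambda|+1)^{2k}$ times a polynomial in the input size.*

*Proof.* A *partial solution* at a node $X$ is a pair $(p,T)$ of finite cost, where $p\in\Lambda^X$ and $T\subseteq X$ is independent. Let $X_\lambda=\{e\in X\mid p_e\le\lambda\}$. The *signature* of the pair consists of the subspaces
$$U_\lambda=\langle X_\lambda\rangle\cap B_X\quad(\lambda\in\Lambda),\qquad W=\langle T\rangle\cap B_X .$$
Its *score* is $(d,\gamma)$, where
$$d=\sum_{\lambda\in\Lambda}\bigl(\operatorname{rk}(X_\lambda)-|T\cap X_\lambda|\bigr),\qquad\gamma=\sum_{e\in X}\gamma_e(p_e,\chi_T(e)).$$
For each node and signature we store a partial solution of lexicographically least score. At the leaves we find these by enumeration.

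Let $X$ have children $X^1,X^2$. Take $A^i\subseteq X^i$ and put $Y^i=\langle A^i\rangle\cap B_{X^i}$. Then
$$\langle A^1\rangle\cap\langle A^2\rangle=Y^1\cap Y^2,\qquad\langle A^1\cup A^2\rangle\cap B_X=(Y^1+Y^2)\cap B_X.\tag{1}$$
The first identity holds because $\langle X^1\rangle\cap\langle X^2\rangle\subseteq B_{X^1}\cap B_{X^2}$. For the second, let $v_1+v_2\in B_X$ with $v_i\in\langle A^i\rangle$. Then $v_1\in\langle E\setminus X\rangle+\langle X^2\rangle=\langle E\setminus X^1\rangle$, so $v_1\in Y^1$. In the same way $v_2\in Y^2$. The reverse inclusion is clear.

By (1), partial solutions at $X^1$ and $X^2$ combine to a partial solution exactly when $W^1\cap W^2=\{0\}$. The signature of the union is determined by the two signatures. Its score is
$$\Bigl(d^1+d^2-\sum_{\lambda\in\Lambda}\dim(U^1_\lambda\cap U^2_\lambda),\ \ \gamma^1+\gamma^2\Bigr).$$
Replacing either part by the stored solution of the same signature therefore preserves the signature of the union and does not increase its score. So it suffices to combine all pairs of stored solutions.

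At the root, every term of $d$ is nonnegative. Thus $d=0$ exactly when $T$ is a basis of minimum $p$-weight. The entry at the root gives an optimal solution, or shows that none has finite cost.

Finally, the spaces $U_\lambda$ form a chain. A chain is specified by a basis of $B_X$ and, for each basis vector, the first $\lambda$ (if any) at which it appears. There are at most $q^{k^2}$ choices for $W$. Hence a node has at most $q^{2k^2}(|\Lambda|+1)^k$ signatures. □

**Theorem 4.2.** *For arbitrary nonnegative cost coefficients, each hard variant can be solved in time $f(k)|I|^{O(k)}$ on graphs of treewidth at most $k$, where $k\ge1$ and $f$ is computable. The same holds for matroids of branch-width at most $k$ that are given by a representation over a fixed finite field.*

*Proof.* For a graph, compute a tree decomposition [3] and convert it into a decomposition of $E$ in which at most $k+1$ vertices meet both $X$ and $E\setminus X$, for each node $X$ [22]. The vectors in $B_X$ are supported on these vertices, so the width is at most $k+1$. For a matroid, use the algorithm of Hliněný and Oum [16]. Both take time $f(k)|I|^{O(1)}$. It remains to reduce each variant to polynomially many auxiliary problems with $|\Lambda|\le2m$.

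*Sum-type cost.* Let $\Lambda=\{w_e\mid e\in E\}$, and let $T$ be optimal for $p=w+\delta$. Suppose $p$ takes a value $\mu\notin\Lambda$. Move all entries equal to $\mu$ together, up to the next smaller or next larger value in $\Lambda\cup p(E)$. This preserves all inequalities $p_e\le p_g$.

The cost is linear during the move, so one of the two directions does not increase it. If there is a next value on one side only, moving towards it does not increase the cost. Each move reduces the number of values outside $\Lambda$. We may therefore assume $p\in\Lambda^E$.

For $\otimes^\ell=\sum$, use $\gamma_e(\lambda,i)=c_e|\lambda-w_e|+i\,w^\ell_e$. For $\otimes^\ell=\max$, try each threshold $\theta\in\{w_e^\ell\mid e\in E\}$. Use $\gamma_e(\lambda,i)=c_e|\lambda-w_e|$, except that $\gamma_e(\lambda,1)=\infty$ when $w^\ell_e>\theta$, and add $\theta$ to the optimum.

*Maximum-type cost.* For $\tau\ge0$ let $I_e(\tau)=[w_e-\tau/c_e,\ w_e+\tau/c_e]$. For $c_e=0$, use instead a bounded interval that contains $w_e$ and all the intervals of the edges with positive cost; we take the same interval for all such edges.

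A basis $T$ can be made optimal at cost at most $\tau$ exactly when it is optimal with its own elements at their left endpoints and all other elements at their right endpoints. By the exchange criterion, the least such $\tau$ is either $0$ or of the form
$$(w_e-w_g)\frac{c_ec_g}{c_e+c_g}>0.$$
For each of these $O(m^2)$ candidates, let $\Lambda$ be the set of interval endpoints. Put $\gamma_e(\lambda,i)=i\,w^\ell_e$ if $\lambda\in I_e(\tau)$, and $\gamma_e(\lambda,i)=\infty$ otherwise. Add $\tau$ to the optimum and take the best candidate. □

### 4.2 Priority Steiner forests

Our lower bounds pass through a forest version of the priority Steiner tree problem of Charikar, Naor and Schieber [6].

An instance of **PSF** is a graph whose edges are partitioned into *supply* and *demand* edges, such that the supply edges form a connected spanning subgraph. Each edge has a level $\lambda_e\in\{1,\dots,L\}$, and each supply edge has a price $a_e\in\mathbb Z_{\ge0}$. A set $H$ of supply edges is *feasible* if the ends of every demand edge $g$ are joined by a path in $\{e\in H\mid\lambda_e\le\lambda_g\}$. The question is whether some feasible $H$ has $a(H)\le K$.

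All numbers are written in unary. Planarity and treewidth refer to the whole graph, including the demand edges.

**Lemma 4.3.** *PSF is NP-hard on planar graphs.*

*Proof.* We follow the Steiner tree reduction of Garey and Johnson [10], who proved that Connected Vertex Cover is NP-hard on planar graphs. Let $\Gamma$ be a connected plane graph with at least two edges. Subdivide each edge by a terminal, and make the resulting edges supply edges of price $1$. At each vertex of $\Gamma$, join the terminals of consecutive incident edges by demand edges. This preserves planarity. All levels are $1$.

The demand edges connect all terminals, so a minimal feasible set is a tree containing all terminals. Let $C\subseteq V(\Gamma)$. The terminals together with $C$ induce a connected supply graph exactly when $C$ is a connected vertex cover. A spanning tree of that graph has $|E(\Gamma)|+|C|-1$ edges. □

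**Lemma 4.4.** *There is a polynomial-time reduction from $k$-Clique to PSF on graphs of treewidth at most $2k+16$.*

*Proof.* Let $\Gamma$ have vertex set $\{1,\dots,\nu\}$, where $\nu\ge k\ge2$. Introduce $2k$ *hubs* $u_1,\bar u_1,\dots,u_k,\bar u_k$.

*A system of clauses.* Give each hub $h$ a value $x(h)\in\{1,\dots,\nu\}$. Consider the clauses
$$x(u_i)\le a\ \ \vee\ \ x(\bar u_i)\le\nu-a\tag{2}$$
for all $i$ and $1\le a<\nu$, and the clauses
$$x(u_i)\le a-1\ \vee\ x(\bar u_i)\le\nu-a\ \vee\ x(u_{i'})\le b-1\ \vee\ x(\bar u_{i'})\le\nu-b\tag{3}$$
for all $i<i'$ and all $a,b$ that are equal or nonadjacent in $\Gamma$. Omit the atoms with right-hand side $0$. Each clause retains between two and four atoms.

Put $K_0=k(\nu+1)$, and impose the budget
$$\sum_h\bigl(\nu+1-x(h)\bigr)\le K_0.\tag{4}$$
The clauses (2) are equivalent to $x(u_i)+x(\bar u_i)\le\nu+1$ for all $i$. With (4), equality must hold for every $i$. Clause (3) then says that $(x(u_i),x(u_{i'}))\ne(a,b)$. So (2)–(4) have a solution exactly when $\Gamma$ has a $k$-clique.

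*The PSF instance.* Let $L=\nu+1$ and $D=K_0+1$, and add a root $r$. For each hub $h$ and each $a\in\{1,\dots,\nu\}$, add a supply edge $rh$ of level $a$ and price $\nu+1-a$. We call these *selection edges*. Add also a demand edge $rh$ of level $\nu$.

For a clause with $j$ atoms $x(h_p)\le\ell_p$, indexed by $p\in\mathbb Z_j$, add a gadget with new vertices $y_p,z_p,b_p,b'_p$ and the following edges.

| Edges | Type | Level | Price |
|---|---|---|---|
| $y_ph_p,\ y_pb_p,\ z_pr,\ z_pb'_p$ | supply (*side edges*) | $1$ | $2D$ |
| $b_pb'_p$ | supply (*switch*) | $1$ | $D$ |
| $b'_pb_{p+1}$ | supply (*link*) | $\nu+1$ | $0$ |
| $y_pz_p$ | demand | $\ell_p$ | |
| $b_pb'_p$ | demand | $\nu+1$ | |

The budget $K$ is $K_0$ plus $(5j-1)D$ for each clause with $j$ atoms. Deleting $r$ and the hubs leaves components with at most $16$ vertices. Hence the treewidth is at most $2k+16$.

*From values to a feasible set.* Suppose $x$ satisfies (2)–(4). At each hub $h$, buy the selection edge of level $x(h)$. In each gadget choose a true atom $p$. Buy all links and the edges $y_ph_p$ and $z_pr$. For every $p'\ne p$, buy the path $y_{p'}b_{p'}b'_{p'}z_{p'}$.

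The demand $y_pz_p$ is served through $h_p$ and $r$. The demand $b_pb'_p$ is served by the rest of the cycle of switches and links. All other demands are served directly. The gadget costs $4jD+(j-1)D=(5j-1)D$, so the total is at most $K$.

*From a feasible set to values.* Let $H$ be feasible with $a(H)\le K$. We may assume that $H$ contains all links. Fix a gadget. Each of its $2j$ vertices $y_p,z_p$ has at least one side edge in $H$. Let $\alpha$ of them have two, and let $H$ contain $\sigma$ of its switches. The gadget then costs $(4j+2\alpha+\sigma)D$.

The demands of level $\nu+1$ force all $j$ links into one component of $H$. Contract each link, and identify all vertices outside the gadget. Delete the vertices $y_p,z_p$ of degree one and suppress those of degree two. The remaining graph has $\alpha+\sigma$ edges and connects $j$ distinct vertices. Thus $\alpha+\sigma\ge j-1$.

It follows that the gadget costs at least $(5j-1)D$, with equality only if $\alpha=0$ and $\sigma=j-1$. Otherwise it costs at least $D>K_0$ more. So equality holds in every gadget, and the selection edges cost at most $K_0$.

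All vertices $y_p,z_p$ are now leaves of $H$. Hence no path in $H$ between hubs or the root passes through a gadget, and each hub $h$ has a selection edge in $H$. Let $x(h)$ be the least level of such an edge. Then (4) holds.

In a given gadget, let $p$ be the index of the missing switch. The path serving $y_pz_p$ has level at most $\ell_p\le\nu$, so it uses no link. It therefore cannot pass through $b_p$ or $b'_p$. It must consist of $y_ph_p$, a selection edge $h_pr$, and $rz_p$. Thus $x(h_p)\le\ell_p$, and the clause holds. □

### 4.3 Hardness and the dichotomy

**Theorem 4.5.** *Each hard variant has the following properties, even with unit costs.*

1. *It is strongly NP-hard on simple planar graphs of maximum degree three.*
2. *On simple graphs it is W[1]-hard with respect to the treewidth $k$. Under ETH it cannot be solved in time $f(k)|I|^{o(k)}$ for any computable $f$.*

*Proof.* We reduce from PSF and then remove parallel edges and large degrees.

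*Step 1: sum-type cost.* By Lemma 2.1 it suffices to reduce to PAIP $(\pi_{ST},\sum,\sum)$. Put
$$M=(K+1)(L+1)+1,\qquad B=KM,\qquad Z=2B+1.$$
Replace each supply edge $e$ by a path with $a_e$ *toll edges* of weight $M$ and $Z$ *gate edges* of weight $\lambda_e$. Replace each demand edge $g$ by $Z$ parallel forbidden edges of weight $\lambda_g$.

Suppose $H$ is feasible and $a(H)\le K$. Lower the toll edges belonging to $H$ to $0$, at cost at most $B$. The ends of each forbidden edge are now joined by a path of allowed edges that are no heavier than it. Kruskal's algorithm, with ties resolved against forbidden edges, selects no forbidden edge.

Conversely, let $\|\delta\|_1\le B$, and let $T$ be a minimum spanning tree for $w+\delta$ without forbidden edges. Among any $Z$ edges, one has $|\delta_e|<1/2$. So for each demand $g$, all edges on the path in $T$ between its ends have modified weight below $\lambda_g+1/2$.

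This path consists of complete paths that replace supply edges $e$. Each of them has a gate edge of modified weight above $\lambda_e-1/2$. Hence $\lambda_e\le\lambda_g$, and the supply edges that occur in this way form a feasible set $H$. Each toll edge belonging to $H$ has been lowered by more than $M-L-1$. Since $(K+1)(M-L-1)>B$, we have $a(H)\le K$.

*Step 2: maximum-type cost.* Put $R=2K+2$, $\tau=RL/2$ and $B=\tau+K$. Add a *reserve edge* parallel to each supply edge. Attach one new vertex to the graph by two parallel edges $e_0,e_1$. Use the following weights.

| Edge | $w^f$ | $w^\ell$ |
|---|---|---|
| demand edge $g$ | $R\lambda_g$ | $B+1$ |
| supply edge $e$ | $R(L+\lambda_e)$ | $a_e$ |
| reserve edge | $R(2L+1)$ | $0$ |
| $e_0$ | $0$ | $B+1$ |
| $e_1$ | $RL$ | $0$ |

We claim that the optimum is at most $B$ exactly when the PSF instance is a yes-instance.

Let $H$ be feasible with $a(H)\le K$. A minimum spanning forest of $H$ with respect to the levels is still feasible, so assume that $H$ is a forest. Extend it by reserve edges and $e_1$ to a spanning tree $T$. Put $\delta=-\tau$ on $T$ and $\delta=\tau$ elsewhere.

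The tree $T$ is optimal if $w_e-w_g\le RL$ for each exchange pair $(e,g)$. If $g$ is a demand edge, then $e\in H$ and $\lambda_e\le\lambda_g$, which gives the inequality. If $g$ is a supply or reserve edge, then $w_g\ge R(L+1)$ and $w_e\le R(2L+1)$. The pair $(e_1,e_0)$ gives equality. The objective value is $\tau+a(H)\le B$.

Conversely, let $(\delta,T)$ have objective value at most $B$. Then $T$ contains neither $e_0$ nor a demand edge. The pair $(e_1,e_0)$ forces $\|\delta\|_\infty\ge\tau$, so the supply edges in $T$ have total price at most $K$. Moreover, every exchange pair satisfies
$$w_e-w_g\le2\|\delta\|_\infty\le2B<R(L+1).$$
For a demand edge $g$, this excludes reserve edges and supply edges with $\lambda_e>\lambda_g$. Thus the supply edges in $T$ form a feasible set.

*Step 3: simple graphs and small degrees.* Steps 1 and 2 preserve planarity and do not raise the treewidth above the maximum of $2$ and its original value.

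Let $G$ be the graph obtained, and suppose $G=G'/C$ for a forest $C$ in a graph $G'$. Give the edges of $C$ leader's weight $0$ and follower's weight $\min_{e\in E(G)}w_e-2B-1$. After any modification with $\|\delta\|_\infty\le B$, the edges of $C$ are strictly lighter than all others. The minimum spanning trees of $G'$ are then the sets $C\cup T$, where $T$ is a minimum spanning tree of $G$. So the question whether the optimum is at most $B$ has the same answer for $G$ and $G'$.

For part 1, start from Lemma 4.3. Obtain $G'$ by replacing each vertex of $G$ with a path that has one vertex for each incident edge, in the order of a plane embedding. Then $G'$ is simple, planar and of maximum degree three.

For part 2, start from Lemma 4.4 and obtain $G'$ by subdividing every edge. Then $G'$ is simple and has treewidth at most $2k+16$. The problem $k$-Clique is W[1]-hard [8], and under ETH it has no algorithm with running time $f(k)\nu^{o(k)}$ [7].

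All numbers in the constructions are polynomially bounded. □

**Theorem 4.6.** *Let $\mathcal G$ be a class of graphs closed under topological minors, for example a minor-closed class.*

1. *If $\mathcal G$ has bounded treewidth, all eight bilevel spanning tree problems are polynomial on $\mathcal G$, for arbitrary nonnegative cost coefficients.*
2. *Otherwise the three hard variants are strongly NP-hard on $\mathcal G$, even with unit costs, and the other five are polynomial.*

*For the three hard variants, the same dichotomy holds with branch-width in place of treewidth for every minor-closed class of matroids representable over a fixed finite field, when a representation is part of the input.*

*Proof.* The polynomial cases follow from Theorem 4.2 and [11].

Every planar graph is a minor of every graph of sufficiently large treewidth [21]. A minor of maximum degree three is also a topological minor. So if $\mathcal G$ has unbounded treewidth, it contains all simple planar graphs of maximum degree three, and Theorem 4.5 applies.

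Over a fixed finite field, the cycle matroid of a given planar graph is a minor of every representable matroid of sufficiently large branch-width [14]. A minor-closed class of unbounded branch-width therefore contains all these cycle matroids. Signed incidence matrices represent them over the field, and Theorem 4.5 applies again. □

## 5 Case study: Paths, assignments and cuts with unit costs

We prove that the hard cases of [11, Tables 2 and 3] not covered by Corollary 3.3 remain hard. By Lemma 2.1 it suffices to treat PAIP. All costs in this section are unit costs.

### 5.1 Paths and assignments

We use the layered encoding of 3-SAT known from the path problem with forbidden pairs [9]. Take a formula with $N$ clauses. We may assume that complementary literals never occur in the same clause or in consecutive clauses: delete tautological clauses and insert clauses on fresh variables.

Introduce vertices $s=h_0,h_1,\dots,h_N=t$. For each literal of clause $i$, join $h_{i-1}$ to $h_i$ by a *branch*, a path with $b=3N+1$ edges. These branches form layer $i$. The *position* of a vertex is its distance from $s$ along branch edges.

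For each pair of complementary occurrences, add a forbidden edge, called a *tie*, between inner vertices of the two branches. Choose the ties to be pairwise vertex-disjoint. The *length* $\Delta\ge2$ of a tie is the difference between the positions of its ends. In the directed version, all edges point towards larger positions.

An $s$–$t$ path $P$ made of branch edges selects one literal from each clause. We call it *consistent* if no tie has both ends on $P$. A consistent path exists exactly when the formula is satisfiable. We write $P[u,v]$ for the subpath from $u$ to $v$.

**Theorem 5.1.** *With unit costs, PAIP $(\pi_P,\max,\sum)$ is strongly NP-hard on acyclic digraphs and on undirected graphs, and PAIP $(\pi_A,\max,\sum)$ is strongly NP-hard.*

*Proof.* In each case $B=1$.

*Paths.* Give each branch edge weight $2$, and each tie of length $\Delta$ weight $\Delta-2$. Let $P$ be a path of branch edges.

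If a tie $uv$ has both ends on $P$, then $y=\chi_{P[u,v]}-\chi_{\{uv\}}$ is a direction of $P$. It has $w\cdot y=\Delta+2$ and $\|y\|_1=\Delta+1$. By Lemma 3.1, making $P$ optimal costs more than $1$.

If $P$ is consistent, put $\delta=-1$ on $P$ and $\delta=1$ elsewhere. Traverse any $s$–$t$ path $Q$. The *excess* of a step is its modified weight minus the increase in position. The excesses sum to the modified weight of $Q$ minus that of $P$. The excess is at least $0$ on edges of $P$, at least $2$ on other branch edges, and at least $-1$ on ties.

Each tie of $Q$ has an end outside $P$. The other edge of $Q$ at that end is a branch edge outside $P$, and we charge the tie to it. Each such edge is charged at most twice. So the total excess is nonnegative, and $P$ is shortest.

*Assignments.* Start from the acyclic digraph. Take vertices $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Add an edge $u^+v^-$ for each arc $(u,v)$, and an edge $v^+v^-$ for each $v\ne s,t$. The perfect matchings are the sets $M_Q$ that consist of the arcs of an $s$–$t$ path $Q$ and the edges $v^+v^-$ with $v\notin V(Q)$. Ties are forbidden and have weight $-(2\Delta+1)$. All other weights are $0$.

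Suppose a tie has both ends on $P$, and let $Q$ be the path obtained by taking this shortcut. Then $y=\chi_{M_P}-\chi_{M_Q}$ has $w\cdot y=2\Delta+1$ and $\|y\|_1=2\Delta$. So making $M_P$ optimal costs more than $1$.

If $P$ is consistent, put $\delta=-1$ on $M_P$ and $\delta=1$ elsewhere. Let a path $Q$ use ties of lengths $\Delta_1,\dots,\Delta_j$. It skips $\sum_i(\Delta_i-1)$ positions. At $j$ or more further positions it visits a vertex outside $P$, because the ties are disjoint and each has an end outside $P$.

At each of these positions, the vertex $v$ of $P$ contributes the edge $v^+v^-$ to $M_Q\setminus M_P$. Counting the ties as well gives $|M_Q\setminus M_P|\ge\sum_i\Delta_i+j$. The modified weight of $M_Q$ minus that of $M_P$ is therefore
$$2|M_Q\setminus M_P|-\sum_i(2\Delta_i+1)\ge j\ge0.$$
Thus $M_P$ is optimal. □

The next result contrasts with Corollary 3.3.

**Theorem 5.2.** *With unit costs, PAIP $(\pi_P,\sum,\sum)$ is strongly NP-hard on undirected graphs.*

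*Proof.* Give branch edges weight $N$ and ties weight $0$. Add forbidden edges $h_{i-1}h_i$ of weight $1$. Every path $P$ without forbidden edges has weight $bN^2$. Put $B=bN^2-N$.

Let $P$ be consistent. Define $\varphi(h_i)=i$, and put $\varphi(v)=i$ for the inner vertices $v$ of $P$ in layer $i$. If a tie has an end on $P$, give its other end the same value. Give all remaining vertices the value $0$. Then $|\varphi(u)-\varphi(v)|\le w_{uv}$ for every edge $uv$.

Lower each edge $uv$ of $P$ to $|\varphi(u)-\varphi(v)|$. This costs $B$. The path $P$ now has weight $N$, and every $s$–$t$ path has weight at least $\varphi(t)-\varphi(s)=N$.

Suppose instead that a tie $uv$ has both ends on $P$, with $u$ in layer $i$ and $v$ in layer $j\ge i+2$. Let $A_1$ be the path $h_0h_1\dots h_i$ and $A_2$ the path $h_{j-1}h_j\dots h_N$. Consider the four simple paths
$$
\begin{aligned}
Q_1&=A_1\cup P[h_i,t], & Q_2&=P[s,u]\cup\{uv\}\cup P[v,t],\\
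Q_3&=P[s,h_{j-1}]\cup A_2, & Q_4&=A_1\cup P[u,h_i]\cup\{uv\}\cup P[h_{j-1},v]\cup A_2 .
\end{aligned}
$$
The path $Q_4$ traverses its two pieces of $P$ backwards. Each edge of $P$, $A_1$, $A_2$ and $\{uv\}$ lies on exactly two of the four paths. Hence
$$y=\tfrac12\sum_{r=1}^4(\chi_P-\chi_{Q_r})=\chi_P-\chi_{A_1}-\chi_{A_2}-\chi_{\{uv\}}$$
is a direction with $\|y\|_\infty=1$. It satisfies $w\cdot y=bN^2-i-(N-j+1)\ge B+1$. By Lemma 3.1, making $P$ optimal costs more than $B$. □

One hard case of [11] has a bottleneck follower. As there, we use the blocking problem, but without large cost coefficients.

**Theorem 5.3.** *With unit costs, PAIP $(\pi_A,\sum,\max)$ is strongly NP-hard.*

*Proof.* Let $\Gamma$ be a simple bipartite graph with $\nu$ vertices on each side and a perfect matching. Let $\beta\le\nu$ be the least number of edges that meet all its perfect matchings. Computing $\beta$ is NP-hard [17, 24].

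Take two disjoint copies of $\Gamma$, whose edges are forbidden and have weight $0$. Add a perfect matching $M$ of $2\nu$ edges of weight $1$, joining the left side of each copy to the right side of the other. The only perfect matching without forbidden edges is $M$.

In one copy, raise $\beta$ edges that meet all its perfect matchings to weight $1$. This makes $M$ optimal at cost $\beta$.

Conversely, suppose $M$ is optimal with bottleneck value $z$. In at least one copy, the edges of modified weight at least $z$ meet all perfect matchings. The cost is therefore at least
$$\beta\max\{z,0\}+2\nu\max\{1-z,0\}\ge\beta .$$
So the least cost equals $\beta$. □

### 5.2 Cuts

The directed sum-cost case of the next theorem is the counterpart, for forbidden arcs, of the result of [13] for required arcs. We include it because one construction also covers undirected graphs.

**Theorem 5.4.** *With unit costs, PAIP $(\pi_C,\oplus,\sum)$ is strongly NP-hard for both $\oplus\in\{\sum,\max\}$, on digraphs and on undirected graphs.*

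*Proof.* Let $\mathcal C$ be a family of three-element subsets of a set $U$. It is NP-hard to decide whether some $A\subseteq U$ *splits* $\mathcal C$, meaning that each $C\in\mathcal C$ meets both $A$ and $U\setminus A$ [20]. Let $d_v$ be the number of sets containing $v$.

Both constructions use the vertices $s,t$, vertices $x_v,x'_v$ for $v\in U$, and vertices $g_C,g'_C$ for $C\in\mathcal C$. For the undirected versions we ignore the orientations. Define
$$S_A=\{s\}\cup\{g_C\mid C\in\mathcal C\}\cup\{x_v,x'_v\mid v\in A\}.$$

*Maximum-type cost.* Let $B=1$ and use these arcs.

| Arcs | Weight | Forbidden |
|---|---|---|
| $(s,g_C),\ (g'_C,t)$ | $3$ | yes |
| $(g_C,x_v),\ (x'_v,g'_C)$ for $v\in C$ | $1$ | no |
| $(x_v,t),\ (s,x'_v)$ | $2d_v+2$ | no |
| $(x'_v,x_v)$ | $0$ | yes |

Suppose $A$ splits $\mathcal C$. Put $\delta=-1$ on $\partial(S_A)$ and $\delta=1$ elsewhere. No arc enters $S_A$, so the directed and undirected cuts coincide. Send the following flow:

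- one unit along $s,x'_v,x_v,t$ for every $v$;
- two units along $s,g_C,x_v,t$ for every $C$ and $v\in C\cap A$;
- two units along $s,x'_v,g'_C,t$ for every $C$ and $v\in C\setminus A$.

Since $|C\cap A|$ and $|C\setminus A|$ are at most $2$, this flow respects the modified capacities. It saturates $\partial(S_A)$, which is therefore a minimum cut. This cut has no forbidden edge.

Conversely, let $F=\partial(S)$ be optimal and free of forbidden edges, with $\|\delta\|_\infty\le1$. Then $g_C\in S$ and $g'_C\notin S$. Also, $x'_v\in S$ implies $x_v\in S$, with equivalence in the undirected case. Put $A=\{v\mid x_v\in S\}$.

Suppose $C\subseteq A$, and remove $g_C$ and the three vertices $x_v$, $v\in C$, from $S$. The cut loses the three edges $(x_v,t)$, whose modified weight is at least $\sum_{v\in C}(2d_v+1)$. It gains $(s,g_C)$, the edges $(g_{C'},x_v)$ with $C'\ne C$ and $v\in C\cap C'$, and at most three edges $(x'_v,x_v)$. Their modified weight is at most
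$$4+2\sum_{v\in C}(d_v-1)+3<\sum_{v\in C}(2d_v+1).$$
This contradicts optimality. If $C\cap A=\emptyset$, then $x'_v\notin S$ for all $v\in C$. Adding $g'_C$ and these three vertices to $S$ gives the symmetric contradiction. Hence $A$ splits $\mathcal C$.

*Sum-type cost.* Let $B=\kappa\sum_vd_v$, where $\kappa=1$ for digraphs and $\kappa=2$ for undirected graphs. Use these arcs.

| Arcs | Weight | Forbidden |
|---|---|---|
| $(s,x_v),\ (x'_v,t)$ | $d_v$ | no |
| $(x_v,g_C),\ (g'_C,x'_v)$ for $v\in C$ | $1$ | no |
| $(g_C,t),\ (s,g'_C)$ | $1$ | no |
| $(s,g_C),\ (g'_C,t),\ (x_v,x'_v)$ | $0$ | yes |

Suppose $A$ splits $\mathcal C$. Lower all edges of $\partial(S_A)$ to $0$, except the edges $(g_C,t)$ and $(s,g'_C)$. This costs $B$ and leaves a cut of weight $2|\mathcal C|$ without forbidden edges. For each $C$, send one unit along $s,x_v,g_C,t$ for some $v\in C\cap A$, and one unit along $s,g'_C,x'_v,t$ for some $v\in C\setminus A$. This is a feasible flow of value $2|\mathcal C|$, so the cut is minimum.

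Conversely, let $F=\partial(S)$ have no forbidden edge. Then $g_C\in S$ and $g'_C\notin S$. Also, $x_v\in S$ implies $x'_v\in S$, with equivalence in the undirected case. Put $A=\{v\mid x_v\in S\}$. For a vertex set $X$ avoiding $s$ and $t$, define the direction
$$y(X)=\chi_F-\chi_{\partial(S\triangle X)}.$$
Let $y_v=y(\{x_v\})$ if $v\notin A$, and $y_v=y(\{x'_v\})$ if $v\in A$. These vectors have disjoint supports and entries in $\{0,\pm1\}$, and $w\cdot y_v=\kappa d_v$. Their sum $y^*$ satisfies $w\cdot y^*=B$.

Suppose $C\cap A=\emptyset$, and put $z=\chi_{\{(g_C,t)\}}-\chi_{\{(s,g_C)\}}$. We show that $y^*+z$ is a direction. In the directed case, $z=y(\{g_C\})$. In the undirected case, let $\xi$ be the incidence vector of the three edges $x_vg_C$, and let $X=\{g_C\}\cup\{x_v\mid v\in C\}$. Then
$$y(\{g_C\})=z+\xi,\qquad y(X)=z-\xi+\sum_{v\in C}y_v,$$
and hence
$$y^*+z=\tfrac12\,y(\{g_C\})+\tfrac12\,y(X)+\tfrac12\sum_{v\in C}y_v+\sum_{v\notin C}y_v .$$

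The supports of $y^*$ and $z$ are disjoint. So $\|y^*+z\|_\infty=1$ and $w\cdot(y^*+z)=B+1$. By Lemma 3.1, making $F$ optimal costs more than $B$. The case $C\subseteq A$ is symmetric, with $g'_C$ and $x'_v$ in place of $g_C$ and $x_v$. Thus a cost of at most $B$ forces $A$ to split $\mathcal C$. □

Table 1 collects the unit-cost results. Columns are labelled by $(\oplus,\otimes^\ell,\otimes^f)$, a star stands for either composition, and "hard" means strongly NP-hard.

| | $(\sum,*,\sum)$ | $(\max,\sum,\sum)$ | $(\max,\max,\sum)$ | $(\sum,*,\max)$ | $(\max,*,\max)$ |
|---|---|---|---|---|---|
| Spanning tree | hard ([2], Thm. 4.5) | hard (Thm. 4.5) | P [11] | P [11] | P [11] |
| Directed path | **P** (Cor. 3.3) | hard (Thm. 5.1) | hard (Thm. 5.1) | P [11] | P [11] |
| Undirected path | hard (Thm. 5.2) | hard (Thm. 5.1) | hard (Thm. 5.1) | P [11] | P [11] |
| Cut, directed or undirected | hard (Thm. 5.4) | hard (Thm. 5.4) | hard (Thm. 5.4) | P [11] | P [11] |
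| Assignment | **P** (Cor. 3.3) | hard (Thm. 5.1) | hard (Thm. 5.1) | hard (Thm. 5.3) | P [11] |

*Table 1: Complexity with unit costs, under the conventions of Section 2. The bold entries are strongly NP-hard for arbitrary cost coefficients.*

## 6 Conclusion

On graph classes closed under topological minors, the three hard bilevel spanning tree problems are polynomial exactly for bounded treewidth, unless P = NP. Under ETH, the exponent of the running time must grow linearly with the treewidth. Both statements hold for unit and for arbitrary cost coefficients. For directed paths and assignments, by contrast, unit coefficients remove the hardness when the cost and the follower's objective are sums.

We have not treated the pessimistic rule, or restricted graph classes for paths, cuts and assignments. Our algorithm for directed paths may create negative arc weights, although it creates no negative cycle. It does not apply when the modified weights must be nonnegative. It also remains open whether the lower bound of Theorem 4.5(2) holds on planar graphs.
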